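# THE PRICE OF MEASURING HESSIAN DRIFT BY EIGENVALUES ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Second-order optimizers are usually analyzed under a Lipschitz Hessian, yet a recent rule for deciding when to use them monitors only the Hessian's eigenvalues. We determine what eigenvalue drift guarantees when nothing is assumed about the eigenvectors. Let a loss on $\mathbb{R}^n$ have Hessian norm at most $\beta$ and $L$-Lipschitz ordered eigenvalues. Its Hessian must be Lipschitz if $n\le2$, but need not be if $n\ge3$. In the latter case the worst error of the quadratic proxy at distance $r$ is of order $nLr^3\log(1+\beta/(nLr))$. For convex losses with a minimizer within distance $R$, the query complexity of reaching accuracy $\epsilon$ is

$$\min\Big\{n,\ \sqrt{\beta R^2/\epsilon},\ (nLR^3/\epsilon)^{2/7}\Big\}$$

up to logarithms. This holds in every dimension, even for randomized algorithms that see all derivatives. The lower bound rests on a construction that hides a hard problem from every eigenvalue at every point.

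## 1 INTRODUCTION

A second-order optimizer replaces the loss by a quadratic proxy, which is useful only while the Hessian stays near its current value. Anonymous (2026) split the change of the Hessian into eigenvalue drift and eigenvector rotation. Their analysis assumes bounds on both, but their selection algorithm, AMOS, measures only the first. It divides the change of each eigenvalue by the distance traveled and takes second-order steps where this slope is small.

This raises a question: **what does slow eigenvalue drift certify on its own?** For a general field of symmetric matrices it certifies nothing, since a matrix can spin while its spectrum stays fixed. Hessians are more rigid, because their derivatives are symmetric in all three indices. We measure this rigidity and its value to an optimizer.

**Our contributions**

1. We find the worst-case proxy error under eigenvalue drift, up to absolute constants, for every $n\ge3$ and every step length (Theorem 3.3). A factor $n$ and a logarithm are both necessary.
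2. We find the query complexity of convex minimization under eigenvalue drift, up to logarithms, for all parameter values (Theorem 4.2). A drift bound $L$ is worth as much as a Hessian Lipschitz constant $nL$.
3. We construct a quadratic background whose eigenvectors stay weakly coupled to a whole family of perturbations simultaneously (Lemma 4.3). This gives the sharp power of $n$.

Appendix A contains the proofs, and Appendix B states what remains open.

## 2 BACKGROUND AND NOTATION

**Notation 1.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C,c$ for positive absolute constants that may change between lines. The Hessian of $f$ is $\mathcal H(x)$, with eigenvalues $\lambda_1(x)\le\dots\le\lambda_n(x)$.

**Assumption 1.** *$f\in C^2(\mathbb{R}^n)$ and $\|\mathcal H(x)\|\le\beta$ for all $x$.*

**Assumption 2** (Eigenvalue drift)**.** *$|\lambda_i(x)-\lambda_i(y)|\le L_i|x-y|$ for all $x,y,i$.*

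**Notation 2.** Let $\Lambda=\sum_iL_i$, and let $\mathcal F_n(\beta,L)$ be the class of functions satisfying both assumptions with every $L_i=L$. Define the increasing function

$$\omega(t)=t\log(1+\beta/t),\qquad\omega(0)=0.$$

**Definition 1.** The *worst-case proxy error* $\mathrm{Err}_n(r)$ is the supremum of

$$\Big|f(x+s)-f(x)-\nabla f(x)^\top s-\tfrac12s^\top\mathcal H(x)s\Big|$$

over $f\in\mathcal F_n(\beta,L)$, $x\in\mathbb{R}^n$ and $|s|=r$.

**Definition 2.** A *query* at $x$ returns the germ of $f$ at $x$, and hence every derivative that exists there. The *complexity* $\mathcal T$ is the least number of queries with which a randomized algorithm can output $x$ satisfying $f(x)-\min f\le\epsilon$ with probability at least $2/3$. The guarantee must hold for every convex $f\in\mathcal F_n(\beta,L)$ with a minimizer of norm at most $R$.

### 2.1 RELATED WORK

**Second-order complexity** For convex functions with an $L_H$-Lipschitz Hessian, the dimension-free deterministic complexity is of order $(L_HR^3/\epsilon)^{2/7}$ (Monteiro & Svaiter, 2013; Arjevani et al., 2019; Carmon et al., 2022; Kovalev & Gasnikov, 2022). Garg et al. (2021) extend the lower bound to randomized algorithms, up to logarithms. By Weyl's inequality these lower bounds apply to our class with $L_H=L$, and we improve them by a factor of up to $n^{2/7}$. The upper bounds do not apply, since $L_H$ may be infinite. We know of no earlier analysis under Assumption 2 without control of the eigenvectors.

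**Hard instances** Smoothed maxima with hidden signs are a standard source of lower bounds (Nemirovsky & Yudin, 1983; Guzmán & Nemirovski, 2015). Obozov & Gasnikov (2026) add random offsets to obtain randomized first-order bounds in every dimension. We use both devices. Our new ingredient is an embedding that slows all eigenvalues down.

**Elliptic regularity** Dimension-free Schauder estimates through Gaussian semigroups go back to Cannarsa & Da Prato (1996); see also Cerrai & Lunardi (2019). Theorem 3.2 is an endpoint version of that known argument. A harmonic polynomial times a logarithm is the classical obstruction at this endpoint. We show that the obstruction survives when every eigenvalue is controlled, and that it combines with a full factor $n$.

## 3 PROXY FIDELITY UNDER EIGENVALUE DRIFT

### 3.1 WHICH DRIFT TO ASSUME

Assumption 2 bounds the slopes that AMOS estimates. The formal hypothesis of Anonymous (2026, Assumption 2) instead measures displacement along the corresponding eigenvector. That condition excludes every nonseparable loss.

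**Proposition 3.1** (Directional drift forces separability)**.** *Let $f$ satisfy Assumption 1. Suppose each $x$ has an orthonormal eigenbasis $(v_i(x))$ and finite constants $K_i(x)$ with*

$$|\lambda_i(x)-\lambda_i(y)|\le K_i(x)\,|(x-y)^\top v_i(x)|\qquad\text{for all }y.$$

*Then $f(x)=\sum_i\phi_i(x_i)$ in some fixed orthonormal coordinates.*

We therefore work with Euclidean distance throughout.

### 3.2 THE WORST-CASE PROXY ERROR

The trace of the Hessian is the Laplacian, so eigenvalue drift controls the right-hand side of a Poisson equation.

**Theorem 3.2** (From eigenvalue drift to Hessian drift)**.** *Let $f$ satisfy Assumption 1, and let $\operatorname{tr}\mathcal H$ be $\Lambda$-Lipschitz, as it is under Assumption 2. Then*

$$\|\mathcal H(x)-\mathcal H(y)\|\le C\,\omega(\Lambda|x-y|).$$

This uses only the sum of the eigenvalues. From dimension three on, controlling each one separately gives no further gain in the worst case.

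**Theorem 3.3** (Sharp proxy error)**.** *Let $\beta,L,r>0$.*

- *If $n\le2$, every $f\in\mathcal F_n(\beta,L)$ has a $\sqrt6L$-Lipschitz Hessian.*
- *If $n\ge3$, then*
$$c\,r^2\omega(nLr)\le\mathrm{Err}_n(r)\le C\,r^2\omega(nLr).$$
*The lower bound is attained by a convex function whose Hessian is not Lipschitz.*

The threshold has a simple source. In an eigenbasis, the eigenvalue gradients are the third derivatives $f_{iij}$. In the plane these are all the third derivatives, whereas in three dimensions they miss $f_{123}$.

**Remark 1.** *The sum $\Lambda$ is the relevant quantity for every positive profile $(L_i)$. Take $f(x)=\frac12x^\top Ax+\phi(u^\top x)$, where $A$ is diagonal with strictly increasing entries, $u_i=\sqrt{L_i/\Lambda}$, and $\phi''(t)=\eta\sin(\Lambda t/(2\eta))$. For small $\eta$ the eigenvectors satisfy $(u^\top v_i)^2\le2L_i/\Lambda$. Hence $\lambda_i$ is $L_i$-Lipschitz, while the Hessian has Lipschitz constant $\Lambda/2$.*

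## 4 OPTIMIZER SELECTION FROM EIGENVALUE DRIFT

### 4.1 MATCHING COMPLEXITY BOUNDS

Theorem 3.2 recovers the usual second-order rates, up to logarithms, with no hypothesis on eigenvectors.

**Theorem 4.1** (Upper bounds)**.** *Under Assumptions 1 and 2, deterministic second-order methods achieve the following.*

- *If $f$ is convex with a minimizer of norm at most $R$, they reach $f(x)-\min f\le\epsilon$ within*
$$C(1+\Lambda R^3/\epsilon)^{2/7}\log^{1/2}(e+\beta R^2/\epsilon)\quad\text{queries.}$$
- *If $f(0)-\inf f\le\Delta_0$, they reach $|\nabla f(x)|\le\epsilon$ within*
$$C\big(1+\Delta_0\sqrt\Lambda\,\epsilon^{-3/2}\log^{1/2}(2+\beta^2/(\Lambda\epsilon))\big)\quad\text{queries.}$$

A poor proxy does not by itself make a problem hard, so a better algorithm might avoid the factor $n$ in $\Lambda=nL$. Our main theorem rules this out in the convex case.

**Theorem 4.2** (Complexity in every dimension)**.** *For $n\ge1$ and $\beta,L,R,\epsilon>0$, put*

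$$T_*=\min\Big\{n,\ \sqrt{\beta R^2/\epsilon},\ (nLR^3/\epsilon)^{2/7}\Big\}.$$

*Then*

$$\frac{c\,T_*}{\log^2(2n)}\ \le\ 1+\mathcal T\ \le\ C\,(1+T_*)\log(e+\beta R^2/\epsilon).$$

For $n\ge\sqrt{\beta R^2/\epsilon}$ this gives a selection threshold. Up to logarithms, Hessian information improves on the guarantee of accelerated gradient descent exactly when

$$L\ \lesssim\ \frac{\beta^{7/4}R^{1/2}}{n\,\epsilon^{3/4}}.$$

At $L=0$ the loss is quadratic and one query suffices. At any fixed $L>0$ the advantage disappears once $n$ is large.

**Remark 2.** *With exact Hessians and a threshold of at least $L$, AMOS assigns every direction of our hard instances to its second-order optimizer. For large $n$, no optimizer beats the first-order guarantee on these instances by more than logarithms. This does not contradict the convergence theorem of Anonymous (2026), which also bounds eigenvector rotation. It shows that this unmeasured hypothesis is essential.*

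### 4.2 HIDING A HARD PROBLEM FROM THE SPECTRUM

We couple a hard function of $d$ variables to a quadratic with closely spaced eigenvalues. Each change of curvature is then shared among many eigenvalues, as in the model of Friedrichs (1948). Giving each variable its own quadratic would multiply the dimension by $d$ and lose the sharp rate. We use compressed-sensing matrices to let all variables share one.

**Lemma 4.3** (Uniformly weak coupling)**.** *Let $d,N\ge1$ be integers and $h\ge\sum_{l\le N}1/l$. There are $n'\le d+CNh\log(2d)$, a diagonal $n'\times n'$ matrix $A\succeq0$ whose first $d$ entries vanish, and a matrix $U=[\,I_d\ \ *\,]\in\mathbb{R}^{d\times n'}$ with squared row norms at most $3h$, such that the following holds. Whenever*

$$0\preceq P\preceq\operatorname{diag}(w),\qquad\sum_jw_j\le\frac N{10h},$$

*we have $\|A+U^\top PU\|\le N+1$, and every unit eigenvector $v$ of $A+U^\top PU$ satisfies*

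$$(Uv)^\top P\,(Uv)\le18h.$$

The perturbation can have norm $N/(10h)$, yet no eigenvector receives more than $18h$ of it.

## 5 CONCLUSION

Slow eigenvalue drift does certify a faithful quadratic proxy. In the worst case it certifies no more than slow drift of the trace does, both for one step and for convex optimization as a whole. A selection rule that sees only eigenvalues should therefore account for the sum of their slopes.

## A PROOFS

### A.1 PRELIMINARY LEMMAS

**Lemma A.1.** *Along a $C^1$ path $M(t)$ of symmetric matrices, each ordered eigenvalue is locally Lipschitz. For almost every $t$, its derivative equals $v^\top M'(t)v$ for some corresponding unit eigenvector $v$.*

*Proof.* The first claim is Weyl's inequality. At a point of differentiability, take $t_k\to t$ and unit eigenvectors $v_k$ for $\lambda_i(t_k)$ that converge to some $v$. Then $v$ is an eigenvector for $\lambda_i(t)$, and

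$$(\lambda_i(t_k)-\lambda_i(t))\,v^\top v_k=v^\top(M(t_k)-M(t))v_k.$$

Divide by $t_k-t$ and pass to the limit. □

Thus a bound on $|D^3F[v,v,k]|$, over unit eigenvectors $v$ and unit vectors $k$, bounds the eigenvalue drift of $F$. Adding unused coordinates preserves this drift bound, because sorting is nonexpansive in the maximum norm.

**Lemma A.2.** *For integers $s,d\ge1$ there is a matrix $B$ with $d$ columns, at most $Cs\log(2d)$ rows, and squared column norms at most $5/4$, such that all $\xi\in\mathbb{R}^d$ satisfy*

$$|\xi|^2\le2|B\xi|^2+\frac{\|\xi\|_1^2}s,\qquad|B\xi|^2\le\frac32|\xi|^2+\frac{\|\xi\|_1^2}{2s}.$$

*Proof.* This is a standard consequence of the restricted isometry property. There is a matrix of this size with $\big||B\xi|^2-|\xi|^2\big|\le|\xi|^2/4$ for all $2s$-sparse $\xi$ (Baraniuk et al., 2008). If $2s\ge d$, take the identity.

Split a general $\xi$ into blocks $\xi^{(a)}$ of $s$ entries, in order of decreasing magnitude. Then $|\xi^{(a+1)}|\le\|\xi^{(a)}\|_1/\sqrt s$. Principal submatrices of $B^\top B-I$ of order at most $2s$ have norm at most $1/4$, so

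$$\big||B\xi|^2-|\xi|^2\big|\le\frac14\Big(\sum_a|\xi^{(a)}|\Big)^2\le\frac12\Big(|\xi|^2+\frac{\|\xi\|_1^2}s\Big).\qquad\square$$

**Lemma A.3.** *Let $d,N\ge1$, and let $q\ge4$ be an integer with $(d+1)2^{3-q}\le1/N$. Define*

$$S(a)=\min_{t\in\mathbb{R}}\Big\{t+\frac1q\sum_{j=0}^d(a_j-t)_+^q\Big\}.$$

*Then $S$ is convex and $C^3$, and:*

1. *$S(a)\ge\max_ia_i-1$. Deleting terms with $a_j<\max_ia_i-1$ leaves $S$ unchanged near $a$.*
2. *$\nabla^2S(a)\preceq\operatorname{diag}(w)$ for some $w\ge0$ with $\sum_jw_j\le3q$.*
3. *$|D^3S[u,u,k]|\le2\|k\|_\infty\big(2q\,D^2S[u,u]+4q^2\|u\|_\infty^2/N\big)$.*

*Proof.* Partial minimization preserves convexity. With $p_j=(a_j-t)_+$, the optimal $t$ is the unique solution of $\sum_jp_j^{q-1}=1$. Hence $t\ge\max_ia_i-1$, which gives item 1. The implicit function theorem makes $t$ a $C^2$ function of $a$. Since $\partial_jS=p_j^{q-1}$, we get $S\in C^3$.

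Put $w_j=(q-1)p_j^{q-2}$, and let a bar denote the $w$-weighted mean. The derivative of $t$ along $k$ is $\bar k$, so

$$D^2S[u,u]=\sum_jw_j(u_j-\bar u)^2\le\sum_jw_ju_j^2,$$

$$D^3S[u,u,k]=(q-1)(q-2)\sum_jp_j^{q-3}(k_j-\bar k)(u_j-\bar u)^2.$$

Items 2 and 3 follow from $p^m\le2p^{m+1}+2^{-m}$, used with $m=q-2$ and $m=q-3$ respectively. □

### A.2 THEOREM 3.2: FROM EIGENVALUE DRIFT TO HESSIAN DRIFT

*Proof.* Let $r=|x-y|$. If $\Lambda r\ge\beta$, the trivial bound $2\beta$ suffices. The case $\Lambda=0$ follows by letting $\Lambda\downarrow0$. So assume $0<\Lambda r<\beta$.

Write $G_tg(x)=\mathbb E\,g(x+\sqrt tZ)$ for a standard Gaussian $Z$. The heat equation gives $f=G_bf-\frac12\int_0^bG_t\Delta f\,dt$. Since $|\nabla\Delta f|\le\Lambda$ almost everywhere, Gaussian integration by parts gives

$$\|D^2G_t\Delta f\|\le\frac\Lambda{\sqrt t},\qquad\|D^3G_t\Delta f\|\le\frac{\sqrt2\Lambda}t,\qquad\|DG_b\mathcal H\|\le\frac\beta{\sqrt b}.$$

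No dimension appears because, for unit vectors $u,v$, the Gaussian weights $u^\top Z$ and $(u^\top Z)(v^\top Z)-u^\top v$ have second moments at most $1$ and $2$.

The first bound is integrable at $0$, so

$$\mathcal H=G_b\mathcal H-\frac12\int_0^bD^2G_t\Delta f\,dt.$$

Take $b=(\beta/\Lambda)^2$ and split the integral at $r^2$:

$$\|\mathcal H(x)-\mathcal H(y)\|\le\frac{\beta r}{\sqrt b}+\int_0^{r^2}\frac\Lambda{\sqrt t}\,dt+\int_{r^2}^b\frac{\Lambda r}t\,dt=\Lambda r\Big(3+2\log\frac\beta{\Lambda r}\Big).\qquad\square$$

### A.3 PROPOSITION 3.1: SEPARABILITY

*Proof.* The hypothesis makes $\lambda_i$ constant on the hyperplane $x+v_i(x)^\perp$. If $\lambda_i(x)\ne\lambda_i(y)$, the two hyperplanes are disjoint, so $v_i(x)=\pm v_i(y)$. The value at any third point differs from one of these two values. Hence $v_i$ is constant up to sign whenever $\lambda_i$ is nonconstant.

Use these fixed eigenvectors as coordinate axes. All mixed second derivatives involving them vanish, so $f=\sum_i\phi_i(x_i)+g$, where $g$ depends only on the remaining coordinates. The Hessian of $g$ has constant eigenvalues. By Theorem 3.2 it is constant, and we diagonalize it. □

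### A.4 THEOREM 3.3: SHARP PROXY ERROR

*Proof.* The case $n=1$ is immediate. Let $n=2$. Since $\Delta f$ is Lipschitz, the Calderón–Zygmund estimate gives $\mathcal H\in W^{1,p}_{\rm loc}$ for all finite $p$. Thus $\mathcal H$ is differentiable almost everywhere, and it suffices to bound the symmetric tensor $D^3f$ at such points.

If $\lambda_1(x)=\lambda_2(x)$, then $\mathcal H(x)$ is scalar and $\|\mathcal H(y)-\mathcal H(x)\|\le L|y-x|$. Otherwise $f_{iij}=\partial_j\lambda_i$ in an eigenbasis at $x$, and

$$\|D^3f\|^2\le f_{111}^2+3f_{112}^2+3f_{221}^2+f_{222}^2\le6L^2.$$

For $n\ge3$, the upper bound follows from Theorem 3.2 and Taylor's formula. We prove the lower bound in three steps.

**Step 1: construction.** Let $m=\lfloor n/3\rfloor$, and let $J$ be the adjacency matrix of the path on $m$ vertices. Put $A=\bigoplus_{i=1}^3(J+6iI)$, and let $U$ extract the first coordinate of each block. Fix a smooth $\chi$ on $(0,\infty)$ that equals $\log(1/t)$ for $t\le1/2$ and vanishes for $t\ge1$. Define

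$$g(x)=a\,x_1x_2x_3\,\chi(|x|),\qquad F(z)=\tfrac12z^\top Az+g(Uz).$$

Then $g\in C^2$, and its value, gradient and Hessian vanish at $0$. For $0<|x|\le1$,

$$\|\nabla^2g\|\le Ca|x|\log(2/|x|),\qquad D^3g=a\,\chi(|x|)\,D^3(x_1x_2x_3)+O(a).\tag{1}$$

Fix an absolute $a>0$ with $\|\nabla^2g\|\le1/2$. Then $0\preceq\nabla^2F\preceq21I$.

**Step 2: drift.** Let $v=(v^1,v^2,v^3)$ be a unit eigenvector of $\nabla^2F(z)$ with eigenvalue $\mu$. Set $x=Uz$, $u=Uv$ and $P=\nabla^2g(x)$. We may assume $u\ne0$. The eigenvalue equation reads

$$(J+6iI-\mu I)v^i=-(Pu)_i\,e_1.\tag{2}$$

Choose $i$ maximizing $|u_i|$. Then $v^i$ is an eigenvector of $J+pe_1e_1^\top$, where $|p|=|(Pu)_i/u_i|<1$. By Gershgorin's theorem, $\mu-6i=2\cos\vartheta$ for a real $\vartheta$.

Rows $2,\dots,m$ of (2) make $v^i$ proportional to $(b_m,\dots,b_1)$, where $b_k=\sin(k\vartheta)/\sin\vartheta$, extended by continuity. The addition formula gives $b_m^2\le2b_k^2+2b_{m-k}^2$. Summing over $k=1,\dots,m$ yields $u_i^2\le4/m$, and hence $|u|^2\le12/m$.

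For $j\ne i$, the spectrum of $J+6jI$ is at distance at least $2$ from $\mu$. So (2) gives $|u_j|\le\|P\||u|/2$. Every entry of

$$D^3(x_1x_2x_3)[u,u,\cdot]=2(u_2u_3,\ u_1u_3,\ u_1u_2)$$

contains such a factor. By (1), $\chi(|x|)\|P\|$ is bounded. Therefore $|D^3F[v,v,\cdot]|\le C/m$ whenever $Uz\ne0$.

Apply Lemma A.1 on segments avoiding $\ker U$, and extend to all segments by continuity. The eigenvalues of $\nabla^2F$ are then $C_1/n$-Lipschitz for an absolute $C_1$.

**Step 3: scaling.** Pad $F$ to dimension $n$, and set

$$t=\min\Big\{\frac12,\frac{21nLr}{C_1\beta}\Big\},\qquad f(z)=\frac\beta{21}\Big(\frac rt\Big)^2F\Big(\frac{tz}r\Big).$$

Then $f\in\mathcal F_n(\beta,L)$. At the origin, the step $s=rU^\top(1,1,1)^\top/\sqrt3$ has proxy error $c\beta r^2t\log(1/t)$, which is at least a constant times $r^2\omega(nLr)$. By (1), the Hessian is not Lipschitz. □

### A.5 THEOREM 4.1: UPPER BOUNDS

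*Proof.* For convex $f$ with $\|\mathcal H(x)-\mathcal H(y)\|\le M|x-y|^\nu$, Carmon et al. (2022, Theorem 1 and Section 3.1) reach accuracy $\epsilon$ in

$$O\big(1+(MR^{2+\nu}/\epsilon)^{2/(4+3\nu)}\big)$$

queries, uniformly in $\nu\in[0,1]$.

Let $\ell=\log(e+\beta R^2/\epsilon)$ and $\nu=1-1/\ell$. Since $\log(1+u)\le\ell u^{1/\ell}$, Theorem 3.2 allows $M=C\ell\beta^{1/\ell}\Lambda^\nu$. Then

$$MR^{2+\nu}/\epsilon\le C\ell(\Lambda R^3/\epsilon)^\nu.$$

The first claim follows from $2\nu/(4+3\nu)\le2/7$ and $2/(4+3\nu)\le1/2$.

For the second claim we use the fixed-radius trust-region argument (Luenberger & Ye, 2021). We may assume $\Lambda>0$, since otherwise $f$ is quadratic. Take

$$r^2=\frac{c\,\epsilon}{\Lambda\log(2+\beta^2/(\Lambda\epsilon))}.$$

For small $c$, Theorem 3.2 bounds the Hessian drift within distance $r$ by $\epsilon/(4r)$.

Let $s$ minimize the quadratic proxy at $x$ over $|s|\le r$. There is $\sigma\ge0$ with $(\mathcal H+\sigma I)s=-\nabla f$, $\mathcal H+\sigma I\succeq0$ and $\sigma(r-|s|)=0$. Hence

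$$|\nabla f(x+s)|\le\sigma r+\epsilon/4,\qquad f(x+s)-f(x)\le-\sigma r^2/2+\epsilon r/8.$$

Each step either reaches gradient norm at most $\epsilon$ or lowers $f$ by at least $\epsilon r/4$. The latter happens at most $4\Delta_0/(\epsilon r)$ times. □

### A.6 LEMMA 4.3: UNIFORMLY WEAK COUPLING

*Proof.* For $l=1,\dots,N$, take $B_l$ from Lemma A.2 with $s_l=\lceil N/l\rceil$. Write $z=(z_0,z_1,\dots,z_N)$, where $z_0\in\mathbb{R}^d$ and $z_l$ has one entry per row of $B_l$. Define

$$Az=(0,z_1,2z_2,\dots,Nz_N),\qquad Uz=z_0+\sum_{l=1}^N\frac{B_l^\top z_l}{\sqrt l}.$$

The dimension bound follows from $\sum_ls_l\le2Nh$. The squared row norms of $U$ are at most $1+5h/4\le3h$.

Let $v$ be a unit eigenvector with eigenvalue $\mu$. Put $\xi=PUv$ and $E=(Uv)^\top P(Uv)$. Then

$$\mu v_0=\xi,\qquad(\mu-l)v_l=B_l\xi/\sqrt l.\tag{3}$$

**Step 1: the norm bound.** Suppose $\mu>N+1$, and let $G=U(\mu I-A)^{-1}U^\top\succeq0$. By (3), $\xi\ne0$ and $\xi=PG\xi$. The eigenvalues of $PG$ are nonnegative, so

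$$1\le\operatorname{tr}(PG)\le\sum_jw_jG_{jj}.$$

On the other hand,

$$G_{jj}\le\frac1\mu+\frac5{4\mu}\sum_{l=1}^N\Big(\frac1l+\frac1{\mu-l}\Big)\le\frac{4h}N.$$

This gives $1\le2/5$, a contradiction.

**Step 2: the nearest level controls $\xi$.** If $\mu\le1$, then $E\le\mu\le1$ and we are done. Otherwise choose $l_0\in\{1,\dots,N\}$ with $l_0<\mu\le l_0+1$.

Let $\varsigma$ be the sign vector of $\xi$, and put $\eta=E/(10h)$. Cauchy–Schwarz for the form $P$ gives

$$\|\xi\|_1^2=(\varsigma^\top PUv)^2\le(\varsigma^\top P\varsigma)\,E\le N\eta.$$

Thus $\|\xi\|_1^2/s_l\le\mu\eta$ for every $l\le l_0$. By (3), $|B_{l_0}\xi|^2\le l_0\le\mu$. The two inequalities of Lemma A.2 now give, in turn,

$$|\xi|^2\le\mu(2+\eta),\qquad|B_l\xi|^2\le\mu(3+2\eta)\quad(l\le l_0).\tag{4}$$

**Step 3: summing over levels.** We have

$$E=\mu-v^\top Av=\mu|v_0|^2+\sum_{l=1}^N(\mu-l)|v_l|^2.$$

The terms with $l>l_0$ are nonpositive, and the term $l=l_0$ is at most $1$. By (3) and (4),

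$$\begin{aligned}E&\le1+\frac{|\xi|^2}\mu+\sum_{l<l_0}\frac{|B_l\xi|^2}{l(\mu-l)}\\&\le3+\eta+(3+2\eta)\sum_{l<l_0}\Big(\frac1l+\frac1{\mu-l}\Big)\\&\le9h+5h\eta=9h+E/2.\end{aligned}$$

Hence $E\le18h$. □

### A.7 THEOREM 4.2: COMPLEXITY IN EVERY DIMENSION

*Proof.* For the upper bound, take the best of three methods. The center-of-gravity method on the ball of radius $R$ uses $O(n\log(e+\beta R^2/\epsilon))$ queries. Accelerated gradient descent uses $O(1+\sqrt{\beta R^2/\epsilon})$ queries (see Nesterov, 2018, for both). The third method is that of Theorem 4.1, with $\Lambda=nL$.

For the lower bound, set

$$h=1+\log n,\qquad N=\lfloor c_0n/h^2\rfloor,\qquad d=\lfloor c_1T_*/h^2\rfloor,\qquad q=\lceil4+2\log_2n\rceil.$$

Here $c_0$ is a small absolute constant, and $c_1\le c_0$ is chosen in Step 3. If $d=0$ the claim is trivial, so assume $N\ge d\ge1$. For small $c_0$, Lemma 4.3 gives $A$ and $U$ with $n'\le n$. Lemma A.3 applies with this $q$, and $q\le Ch$.

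**Step 1: the instances.** Draw independent uniform signs $\sigma_j\in\{\pm1\}$ and offsets $\tau_j\in\{1,\dots,d\}$, for $j=1,\dots,d$. With $\alpha=N/(30qh)$, define

$$a_0=-3d,\qquad a_j(z)=\sigma_j(Uz)_j-\tau_j,\qquad F(z)=\tfrac12z^\top Az+\alpha S(a(z)).$$

The function $F$ is convex. Its Hessian is $A+U^\top PU$, and $P$ meets the hypothesis of Lemma 4.3 by item 2 of Lemma A.3. So $\|\nabla^2F\|\le N+1$.

For a unit eigenvector $v$ and a unit vector $k$, item 3 of Lemma A.3 and Lemma 4.3 give

$$|D^3F[v,v,k]|\le2\sqrt{3h}\,\big(36qh+12q^2h\alpha/N\big)\le Ch^{5/2}.$$

By Lemma A.1, every eigenvalue of $\nabla^2F$ is $Ch^{5/2}$-Lipschitz.

**Step 2: an accurate point reveals every sign.** At $z^*=(-3d\sigma,0)$ we have $Az^*=0$ and $a_j\le a_0-1$ for $j\ge1$. In the notation of Lemma A.3, $t=a_0-1$, $p_0=1$, and every other $p_j$ vanishes. Hence $\nabla F(z^*)=0$, and

$$|z^*|=3d^{3/2},\qquad\min F=\alpha(-3d-1+1/q).$$

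If $\sigma_j(Uz)_j\ge0$ for some $j$, then $F(z)\ge\alpha(-d-1)>\min F+\alpha d$. So every point within $\alpha d$ of the optimal value satisfies $\sigma_j=-\operatorname{sign}(Uz)_j$ for all $j$.

**Step 3: scaling.** Pad $F$ to dimension $n$, and put

$$f(z)=\frac\epsilon{\alpha d}\,F\Big(\frac{3d^{3/2}z}R\Big).$$

This function has a minimizer of norm $R$, and accuracy $\epsilon$ for $f$ corresponds to accuracy $\alpha d$ for $F$. Its Hessian norm and eigenvalue drift are at most

$$\frac{Ch^2d^2\epsilon}{R^2}\qquad\text{and}\qquad\frac{Ch^{13/2}d^{7/2}\epsilon}{nR^3},$$

respectively. For small $c_1$ these are at most $\beta$ and $L$. Thus $f\in\mathcal F_n(\beta,L)$, and it remains to show that recovering the signs takes $\Omega(d)$ queries to $F$.

**Step 4: simulating queries by probes.** Form a table with $d$ columns, each containing the $2d$ possible pairs $(\sigma,\tau)$. Mark the true pair in each column. A *probe* asks whether one cell is marked, and a column is *resolved* once its mark has been found.

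To answer a query $z$, give cell $(\sigma,\tau)$ of column $j$ the score $\sigma(Uz)_j-\tau$. If some column is unresolved, proceed in two phases:

1. Probe the unprobed cells of unresolved columns in order of decreasing score, breaking ties in a fixed order, until a mark is found. Call its score $M$.
2. Probe all remaining cells with scores in $[M-1,M]$.

Every column still unresolved now has $a_j(z)<M-1$. By item 1 of Lemma A.3, the resolved columns determine the germ of $F$ at $z$.

Conditionally on the past, each first-phase probe succeeds with probability at least $1/(2d)$. The second phase uses at most four probes per column. So $T$ queries use at most $6dT$ probes in expectation. For some fixed column $j$, the number $N_j$ of probes in that column therefore satisfies $\mathbb EN_j\le6T$.

**Step 5: one sign stays hidden.** Fix the algorithm's randomness and all other columns. Run the simulation, answering "unmarked" in column $j$, until it halts or is about to exceed $d/8$ probes there. This run determines a set of at most $d/8$ cells and at most one guess for $\sigma_j$. Both are independent of the mark in column $j$.

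If the mark avoids those cells and $N_j\le d/8$, the true run ends with that same guess. Hence, by Markov's inequality,

$$\Pr(\text{success})\le\frac12+\frac{d/8}{2d}+\Pr(N_j>d/8)\le\frac9{16}+\frac{48T}d.$$

Success with probability $2/3$ forces $T\ge d/500$. This proves the lower bound. □

## B LIMITATIONS AND FUTURE WORK

Theorem 3.3 covers nonconvex losses, but our matching complexity bounds concern convex ones. We do not know whether the factor $\sqrt n$ in the nonconvex bound of Theorem 4.1 is necessary. Hiding a negative eigenvalue by our method would need a background with negative curvature, which an optimizer could exploit.

A second limitation is that Theorem 4.2 uses a common drift bound for all eigenvalues. Theorems 3.2 and 4.1 allow any profile $(L_i)$, but better algorithms may exist when a few eigenvalues account for most of $\Lambda$.

Finally, our results are worst-case statements about exact oracles. They identify what an eigenvalue-based rule can guarantee, and do not predict how such a rule performs on a particular network.
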